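\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{assume}{Assumption}
\newtheorem{constraint}{Constraint}
\newtheorem*{remark}{Remark}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Sy}{\mathcal{S}}
\newcommand{\ths}{\theta^\star}
\newcommand{\tho}{\theta^\circ}
\newcommand{\pmin}{p_{\min}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tT}{\widetilde{\Theta}}

\title{\LARGE\bf Minimum Team Size and Minimax Regret for Distributed Bandits with Context Distribution and Stage-wise Constraints}
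\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $M$ agents that learn a stochastic linear contextual bandit together. They share a context that is never revealed, they know its distribution, and each action must earn a fixed fraction of a baseline reward in the context that actually occurs. We determine when this problem is learnable and at what rate. To every distribution $p$ on $k$ contexts we attach two explicit integers $m$ and $\ell$. They equal $k$ and $k-1$ for uniform $p$, and $2k-1$ and $2k-3$ for almost every $p$. With fewer than $m$ agents, every safe algorithm has {\em linear} worst-case regret, whatever it communicates. With at least $m$ agents, the minimax regret in any fixed dimension $d\geqslant2$ is $\tT(\sqrt{M}\,T^{1-1/(2\ell)}+M)$. It is attained by an algorithm, CoSC-UCB, in which an agent sends at most one bit per round. For a fixed team we also find the optimal regret under every communication budget, which shows that sublinear regret exponents require polynomially many bits. Finally, we prove that an unknown baseline reward raises the optimal exponent of $T$ to $1-1/(2\ell+1)$.
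\end{abstract}

\begin{IEEEkeywords}
Distributed learning, constrained contextual bandits, hidden contexts, minimax regret
\end{IEEEkeywords}

\section{Introduction}
A Contextual Bandit (CB) models repeated decisions with side information. In each of $T$ rounds a context arrives, an action is taken, and only the reward of that action is seen. Lin and Moothedath \cite{LM} combined three features that such problems have in practice. First, the context is hidden, and the learner sees only a forecast of it. Second, every action must earn at least a fraction $1-\alpha$ of what a trusted baseline would have earned in the true context. Third, $M$ agents face the same context and exchange messages through a server. An example is a chain of stores that sets offers before the day's demand pattern is known, and may not give up more than a set share of its expected revenue under any pattern.

These features interact. Regret depends on the {\em average} of the mean reward over the hidden context, while safety depends on its {\em minimum}. Two actions can have the same average although one is harmless and the other is harmful in one context. A lone agent that observes clicks can never tell them apart. Several agents can, because the shared context correlates their rewards (Appendix~\ref{app:toy}). In this paper, we determine how many agents are needed to learn safely, how fast they can learn, and how much they must communicate.

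\subsection{Our Contributions}
The answers depend on the context probabilities $p=(p_1,\dots,p_k)$ through two combinatorial indices $m$ and $\ell$, defined in Section~\ref{sec:prob}. Theorem~\ref{main} collects the following results.
\begin{enumerate}
\item Safe learning with sublinear regret is possible if and only if $M\geqslant m$. Thus collaboration decides whether the problem can be learned at all. For three contexts with probabilities proportional to $(1,1,1)$, $(1,1,3)$ and $(2,2,3)$, the smallest teams have $3$, $4$ and $5$ agents.
\item For $M\geqslant m$ the minimax regret is $\tT(\sqrt M\,T^{1-1/(2\ell)}+M)$. The upper bound allows adversarially chosen features and action sets, and unknown noise laws. The familiar $\sqrt T$ rate holds for two contexts and fails for three or more.
\item A fixed team that may send $N_b\leqslant T$ bits has minimax regret $\tT(TN_b^{-1/(2\ell)})$. The optimal regret therefore needs communication that is nearly linear in $T$.
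\item If the baseline reward is unknown and may depend on the context, the threshold is still $m$, but the minimax regret rises to $\tT(M^{\frac{\ell+1}{2\ell+1}}T^{\frac{2\ell}{2\ell+1}}+M)$.
\end{enumerate}

\subsection{Related Work}
\noindent{\bf Distributed conservative bandits:} Distributed linear bandits admit $\tO(d\sqrt{MT})$ regret with communication independent of $T$ \cite{Wang}. The closest work, \cite{LM}, poses the constraint studied here and states these same bounds for every $M$, with known or unknown baseline reward. It assumes that the action with the best average is no worse than the baseline in the true context. It also perturbs the baseline feature vector in arbitrary directions, which presupposes actions that reveal all of $\ths$ through averages. Our main theorem uses neither condition. Moreover, the pruning rule of \cite{LM} reads only averaged features, so it cannot separate the safe action from the unsafe one in Appendix~\ref{app:toy}. Corollary~\ref{cor:margin} obtains the $\sqrt{MT}$ rate under the first condition, with safety in the true context, when $M\geqslant m$. Shared representations for conservative bandits are studied in \cite{LM26}.

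\noindent{\bf Constrained bandits:} Stage-wise constraints allow $\sqrt T$ regret when the features of the played action are observed \cite{KB,MTA,PGB,HTA}. So do constraints on a noisy realized cost, against a comparator that uses a known noise bound \cite{DP}. Linear regret caused by a lack of safely obtainable information appears in control in \cite{Sal}. We take the idea of shrinking an optimistic action toward the baseline from \cite{HTA}, likelihood confidence sets from work such as \cite{OMLE}, and a counting argument from \cite{RVR}.

\noindent{\bf Mixture models:} When the weights are unknown, $2k-1$ observations sharing a latent label are necessary and sufficient to identify a $k$-component mixture \cite{Teicher,RSS,VS}. Moments of repeated observations are used for unconstrained latent bandits in \cite{Kwon}. Local estimation rates are known for unknown weights \cite{HK,WY} and for equal weights \cite{HMLM}, and \cite{MH} shows for two components that the rate depends on whether known weights are equal. The extreme values of $m$ and $\ell$ are those that these works suggest. Our problem requires in addition an answer for every known $p$, a sharp dependence on $M$ without separation assumptions, and generalization to a new mixture in every round. Counting sign changes is classical in moment problems \cite{KS}, and Lemma~\ref{match} adapts Pinkus's proof of the Hobby--Rice theorem \cite{Pinkus}.

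\section{Stochastic Linear Contextual Bandits}
We first recall the two models that the problem combines.

\noindent{\bf Linear CBs with context distribution:} Action $x$ in context $c$ has mean reward $\phi(x,c)^\top\ths$, where $\phi$ is known and $\ths\in\bR^d$ is unknown. If only a distribution $\mu_t$ of the context is given, one can run the upper confidence bound (UCB) algorithm of \cite{APS} on the averaged features $\bE_{c\sim\mu_t}\phi(x,c)$. The hidden context then acts as extra noise, and the regret is of order $d\sqrt T$ up to logarithms \cite{KK}.

\noindent{\bf Linear CBs with stage-wise constraints:} The learner has a baseline action with mean reward $r_{b_t}$, and must earn at least $(1-\alpha)r_{b_t}$ in every round. With observed contexts this is a linear condition on $\ths$, which a confidence ellipsoid can certify \cite{KB,MTA}. With hidden contexts it involves each vector $\phi(x,c)$. These vectors need not lie in the span of the averaged features, so averaging no longer suffices.

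\section{Problem Formulation and Notation}\label{sec:prob}
\noindent{\bf Notations:} We write $[k]=\{1,\dots,k\}$. Fix a probability vector $p$ with $k\geqslant2$ positive entries, the smallest being $\pmin$. Let $p(A)=\sum_{c\in A}p_c$. For $u\in\bR^k$, let $\bar u=\sum_cp_cu_c$, and let $\min u$ and $\max u$ be its extreme entries. The squared Hellinger distance is $H^2(P,P')=1-\sum_z\sqrt{P(z)P'(z)}$. The letter $C$ denotes large constants that depend only on $p$ and on the parameters $\alpha,r_l$ below, and may change between occurrences. Asymptotic notation treats $p,\alpha,r_l,d$ as fixed, and a tilde hides powers of $\log(2MT/\delta)$.

\noindent{\bf Problem Formulation:} At round $t$ the environment, which may use the past, announces an action set $\A_t$, a baseline action $x_{b_t}\in\A_t$ and a context distribution $\mu_t$. This distribution has $k$ support points with probabilities $p$. The points may change arbitrarily with $t$, so we label them by $c\in[k]$ and write $\phi_t(x,c)$ for the known features. Agent $i\in[M]$ chooses $x_{t,i}\in\A_t$. One context $c_t\sim p$, common to all agents, is then drawn independently and is never revealed. Agent $i$ receives
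\[
y_{t,i}=\phi_t(x_{t,i},c_t)^\top\ths+\eta_{t,i}.
\]
After each round the agents are polled in turn. Each may upload a bit string, which the server relays to all. The communication cost is the total number of uploaded bits. Changing probabilities are treated in Corollary~\ref{cor:vary}, and several tasks at the end of Section~\ref{sec:lower}.

\begin{constraint}\label{con}
For a known $\alpha\in(0,1)$ and all $t,i$, we require $\phi_t(x_{t,i},c_t)^\top\ths\geqslant(1-\alpha)\phi_t(x_{b_t},c_t)^\top\ths$.
\end{constraint}
\begin{assume}
Given the past, the actions and $c_t$, the noises $\eta_{t,1},\dots,\eta_{t,M}$ are independent, centered and $1$-subGaussian. The law of $\eta_{t,i}$ is unknown and may depend on the past, $c_t$ and $x_{t,i}$, as it does for Bernoulli rewards.
\end{assume}
\begin{assume}
We have $\|\ths\|_2\leqslant1$ and $\|\phi_t(x,c)\|_2\leqslant1$, and the set $\{\phi_t(x,\cdot):x\in\A_t\}$ is compact. For each $x\in\A_t$ and $\gamma\in[0,1]$ there is an action $x^\gamma\in\A_t$ with $\phi_t(x^\gamma,\cdot)=(1-\gamma)\phi_t(x_{b_t},\cdot)+\gamma\phi_t(x,\cdot)$.
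\end{assume}
\begin{assume}
For a known $r_l>0$, we have $\phi_t(x_{b_t},c)^\top\ths\geqslant r_l$ for all $t,c$. Except in Section~\ref{sec:unknown}, the baseline reward is {\em known}: it equals an announced number $r_{b_t}$ for all $c\in[k]$.
\end{assume}

The existence of $x^\gamma$ is the usual star-convexity condition \cite{PGB,HTA}. Put $a=\alpha r_l$, and define the {\em slack vector} $s_t(x,\theta)$ by
\[
s_t(x,\theta)_c=\big(\phi_t(x,c)-(1-\alpha)\phi_t(x_{b_t},c)\big)^\top\theta .
\]
Its entries are $2$-Lipschitz in $\theta$ and lie in $[-2,2]$ on the unit ball. An action is {\em safe} if $\min s_t(x,\ths)\geqslant0$. Any other action violates Constraint~\ref{con} with probability at least $\pmin$. We therefore compete with the safe action $x_t^\star$ of largest average reward:
\[
\R_T=\sum_{t=1}^T\sum_{i=1}^M\sum_{c=1}^kp_c\big(\phi_t(x_t^\star,c)-\phi_t(x_{t,i},c)\big)^\top\ths
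=\sum_{t,i}\big(\bar s_t(x_t^\star,\ths)-\bar s_t(x_{t,i},\ths)\big).
\]
An algorithm is {\em $\delta$-safe} if, on every instance, Constraint~\ref{con} holds with probability at least $1-\delta$. The minimax regret $\R_T^\star$ is the infimum, over $\delta$-safe algorithms, of the worst-case value of $\bE\R_T$.

\noindent{\bf The two indices:} Let $A,B\subseteq[k]$ be nonempty with $p(A)=p(B)$. An {\em alternating chain} of length $n$ in $(A,B)$ consists of sets
\[
A_1\subseteq\dots\subseteq A_n\subseteq A,\qquad B_1\subseteq\dots\subseteq B_n\subseteq B
\]
for which the differences $p(A_j)-p(B_j)$ are nonzero and alternate in sign. The {\em team index} $m$ is the greatest length of such a chain in $([k],[k])$. The {\em rate index} $\ell$ is the greatest length over all pairs with $p(A)=p(B)<1$.

\begin{lemma}\label{index}
We have $k\leqslant m\leqslant2k-1$ and $k-1\leqslant\ell\leqslant2k-3$. Both lower bounds are attained if $p$ is uniform. Both upper bounds are attained if the smallest entry of $p$ is unique.
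\end{lemma}
\begin{proof}
Along a chain, $|A_j|+|B_j|$ increases strictly and stays in $[1,|A|+|B|-1]$. This gives the upper bounds. For uniform $p$ it increases by at least two at each step, so $n\leqslant|A|$. Now take $A=B=[h]$ with $h=k$ or $h=k-1$. The chain $([1],\emptyset),([1],[2]),([3],[2]),\dots$ has differences $p_1,-p_2,p_3,\dots$ and length $h$. If $p_1$ is the unique smallest entry, the chain $([1],\emptyset),([1],\{2\}),([2],\{2\}),([2],\{2,3\}),\dots$ has differences $p_1,p_1-p_2,p_1,p_1-p_3,\dots,p_1$ and length $2h-1$.
\end{proof}

The following theorem is our main result. It combines Theorems~\ref{upper}--\ref{unknown}.
\begin{theorem}\label{main}
For every $p$ there is $\alpha_0(p)>0$ such that the following hold for $d\geqslant2$, $\alpha\leqslant\alpha_0(p)$, $r_l\leqslant1/8$ and $\delta\leqslant\pmin/8$.
\begin{enumerate}
\item[(a)] If $M<m$, then $\R_T^\star=\Theta(MT)$, whether or not the baseline reward is known.
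\item[(b)] If $M\geqslant m$, then $\R_T^\star=\tT(\sqrt M\,T^{1-1/(2\ell)}+M)$.
\item[(c)] If $M\geqslant m$ is fixed and at most $N_b\geqslant1$ bits may be uploaded, then $\R_T^\star=\tT(T\min\{N_b,T\}^{-1/(2\ell)})$.
\item[(d)] If $M\geqslant m$ and the baseline reward is unknown, then $\R_T^\star=\tT(M^{\frac{\ell+1}{2\ell+1}}T^{\frac{2\ell}{2\ell+1}}+M)$.
\end{enumerate}
The upper bounds hold for all $d,\alpha,r_l,\delta$.
\end{theorem}

\section{Distributed Stage-wise Learning from Correlated Rewards}\label{sec:alg}
\subsection{Proposed Algorithm}
Algorithm~\ref{alg} gives the {\em correlated stage-wise conservative UCB} algorithm (CoSC-UCB). All agents play the same action, so their rewards are independent measurements under one hidden context. Each agent reduces its measurement to a bit. The joint law of these bits is then known up to $\ths$ and a negligible error, even though the noise laws are unknown.

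Set $\xi=a/(16MT)$. Let $\N$ be a $\xi$-net of the unit ball, contained in the ball, with $|\N|\leqslant(3/\xi)^d$. Put
\[
\beta=1+\log(2|\N|/\delta),\qquad L=\frac{24}{a}\Big(1+\sqrt{2\log(3/\xi)}\Big).
\]

\noindent{\bf Construction of the Confidence Set $\B_t$:} For $u\in[-2,2]^k$ define a law on $\{-1,1\}^M$ by
\[
P_u(z)=\sum_{c=1}^kp_c\prod_{i=1}^M\frac{1+z_iu_c/L}{2}.
\]
Let $\Sy_t$ be the set of synchronization rounds before $t$. Each $t'\in\Sy_t$ supplies a bit vector $Z_{t'}$ and a linear map $u_{t'}(\cdot)$. Set
\begin{equation}\label{eq:conf}
\mathcal L_t(\theta)=\sum_{t'\in\Sy_t}\log P_{u_{t'}(\theta)}(Z_{t'}),\qquad
\B_t=\{\theta\in\N:\mathcal L_t(\theta)\geqslant\max_{\N}\mathcal L_t-\beta\}.
\end{equation}

\noindent{\bf Construction of the Conservative Action:} The agents choose an optimistic pair $(x_t',\tilde\theta_t)$ and put $u_t(\theta)=s_t(x_t',\theta)$. The {\em width}
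\begin{equation}\label{eq:width}
w_t=2\xi+\max_{\theta\in\B_t}\max\big\{-\min u_t(\theta),\ \bar u_t(\tilde\theta_t)-\bar u_t(\theta)\big\}\in[2\xi,5]
\end{equation}
bounds both the possible violation by $x_t'$ and the possible error in its value. It decides how far the action is moved toward the baseline, and whether the agents communicate.

\begin{algorithm}[t]
\caption{Correlated Stage-wise Conservative UCB (CoSC-UCB)}\label{alg}
\begin{algorithmic}[1]
\State {\bf Input:} threshold $\varepsilon>0$
\For{$t=1,\dots,T$}
\State All agents compute $\B_t$ by Eq.~\eqref{eq:conf}
\State Let $(x_t',\tilde\theta_t)$ maximize $\bar s_t(x,\theta)$ over $\A_t\times\B_t$ subject to $\min s_t(x,\theta)\geqslant-2\xi$, with a common rule for ties\label{line:opt}
\State If no pair is feasible, play $x_{b_t}$ and go to the next round
\State Compute $w_t$ by Eq.~\eqref{eq:width} and set $\gamma_t=a/(a+w_t)$
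\State Each agent $i$ plays $(x_t')^{\gamma_t}$ and sets $Y_{t,i}=\alpha r_{b_t}+(y_{t,i}-r_{b_t})/\gamma_t$\label{line:play}
\If{$w_t>\varepsilon$} {\bf (synchronization round)}
\State Each agent $i$ uploads an independent random sign $Z_{t,i}$ whose mean is $Y_{t,i}/L$ clipped to $[-\frac12,\frac12]$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Analysis on Safety Guarantees}
Let $\tho\in\N$ satisfy $\|\tho-\ths\|_2\leqslant\xi$, and put $v_t=u_t(\tho)$. Note that $1/\gamma_t\leqslant6/a$. Given the past and $c_t$, the variables $Y_{t,i}$ are independent and satisfy
\begin{equation}\label{eq:Y}
\bE Y_{t,i}=u_t(\ths)_{c_t},\qquad|Y_{t,i}|\leqslant(12/a)(1+|\eta_{t,i}|).
\end{equation}
The analysis uses no other property of these variables.

\begin{lemma}\label{conf}
With probability at least $1-\delta$, for all $t\leqslant T$ we have $\tho\in\B_t$, and $\sum_{t'\in\Sy_t}H^2(P_{u_{t'}(\theta)},P_{v_{t'}})\leqslant2\beta$ for all $\theta\in\B_t$.
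\end{lemma}
\begin{proof}
Let $h=\sqrt{2\log(3/\xi)}$. By Eq.~\eqref{eq:Y}, clipping changes the conditional mean of a sign by at most $\frac12\bE(|\eta_{t,i}|-h)_+\leqslant\int_h^\infty e^{-y^2/2}dy\leqslant\xi/2$. Replacing $\ths$ by $\tho$ changes it by at most $2\xi/L\leqslant\xi/2$. Each factor in the definition of $P_{v_t}$ is at least $1/4$. Hence the conditional law of $Z_t$ is pointwise at most $(1+2\xi)^MP_{v_t}\leqslant e^{1/T}P_{v_t}$.

Fix $\theta\in\N$. Let $X_t=\mathcal L_t(\theta)-\mathcal L_t(\tho)$, and let $S_t$ be the sum in the statement. The pointwise bound shows that $\exp(X_t-\frac{t-1}T)$ and $\exp(\frac12X_t+S_t-\frac{t-1}T)$ are supermartingales starting at $1$. By Ville's inequality and a union bound, with probability at least $1-\delta$ we have $X_t\leqslant\beta$ and $\frac12X_t+S_t\leqslant\beta$ for all $t$ and $\theta$. The first inequality gives $\tho\in\B_t$. For $\theta\in\B_t$ we have $X_t\geqslant-\beta$, so the second gives $S_t\leqslant2\beta$.
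\end{proof}

For the rest of this section we work on the event of Lemma~\ref{conf}.

\begin{lemma}\label{safe}
In every round, line~\ref{line:opt} is feasible. The action $(x_t')^{\gamma_t}$ is safe and has regret at most $4w_t/a$.
\end{lemma}
\begin{proof}
The pair $(x_t^\star,\tho)$ is feasible. Since $\tho\in\B_t$, we have $\min u_t(\ths)\geqslant\min v_t-2\xi\geqslant-w_t$. The baseline has slack at least $a$ in every context. So the played action has slack at least $(1-\gamma_t)a-\gamma_tw_t=0$. By optimism,
\[
\bar s_t(x_t^\star,\ths)\leqslant\bar u_t(\tilde\theta_t)+2\xi\leqslant\bar v_t+w_t\leqslant\bar u_t(\ths)+2w_t.
\]
Moving toward the baseline costs at most a further $2(1-\gamma_t)\leqslant2w_t/a$.
\end{proof}

\subsection{Regret Analysis}
It remains to bound the widths. We introduce a distance between slack vectors that is controlled by the Hellinger distance (Lemma~\ref{hell}). We show that it controls their minima (Lemmas~\ref{local} and~\ref{stable}), and that it is rarely large (Lemma~\ref{count}). Assume $M\geqslant m$, and put
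\[
K=k4^k,\qquad\kappa=\min\{M,K\},\qquad\tau=L\sqrt{2K/M}.
\]
Here $\tau=\tO(M^{-1/2})$ is the resolution of the team in one round. For $u,v\in[-2,2]^k$, let $E$ be the set of their entries, and let $\nu$ be the signed measure that puts mass $p_c$ at $u_c$ and $-p_c$ at $v_c$ for each $c$. A real polynomial $Q$ of degree at most $\kappa$ is {\em admissible} if $|Q(z)|\leqslant1$ for every complex $z$ within distance $\tau$ of $E$. Define
\[
\rho(u,v)=\max\Big\{\Big|\int Q\,d\nu\Big|:Q\text{ admissible}\Big\}.
\]
By Cauchy's estimate, the $j$th Taylor coefficient of an admissible $Q$ at a point of $E$ has modulus at most $\tau^{-j}$.

\begin{lemma}\label{hell}
We have $\rho(u,v)\leqslant4H(P_u,P_v)$.
\end{lemma}
\begin{proof}
For $y\in\bR^M$ let $\mathsf e_j(y)$ be the average of the $\binom Mj$ products of $j$ distinct coordinates. Obtain $\hat Q(y)$ from an admissible $Q$ by replacing each $z^j$ with $\mathsf e_j(y)$. It is the unique symmetric polynomial that is affine in each coordinate and agrees with $Q$ on the diagonal. Hence $\hat Q(y)=\sum_jq_j\mathsf e_j(y-u_c\mathbf 1)$, where $q_j$ are the Taylor coefficients of $Q$ at $u_c$.

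Take $y=LZ$ with $Z\sim P_u$. Given $c$, the coordinates of $y-u_c\mathbf1$ are independent and centered, with variance at most $L^2$. Thus $\hat Q$ has conditional mean $Q(u_c)$. Since $\binom Mj\geqslant(M/K)^j$ for $j\leqslant\kappa$, its conditional second moment is at most
\[
\sum_{j\leqslant\kappa}\tau^{-2j}L^{2j}\binom Mj^{-1}\leqslant\sum_{j\geqslant0}2^{-j}=2.
\]
The same holds under $P_v$. By the Cauchy--Schwarz inequality,
\[
\Big|\int Q\,d\nu\Big|\leqslant\big\|\sqrt{P_u}-\sqrt{P_v}\big\|_2\,\big\|\hat Q\,(\sqrt{P_u}+\sqrt{P_v})\big\|_2\leqslant\sqrt2H(P_u,P_v)\cdot2\sqrt2.\qedhere
\]
\end{proof}

The next lemma gives the sharp dependence on $M$. It isolates the moments of each group of nearby points, however unevenly the groups are spaced.

\begin{lemma}\label{local}
The set $E$ splits into consecutive clusters $J$ of diameter at most $C\tau$, separated by gaps of length at least $\tau$, such that, with $z_J=\min J$,
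\[
\Big|\int_J\Big(\frac{z-z_J}{\tau}\Big)^jd\nu\Big|\leqslant C\rho(u,v)\qquad\text{for }0\leqslant j\leqslant\min\{M,2k-1\}.
\]
Here $C$ depends only on $k$.
\end{lemma}
\begin{proof}
If $M<K$, then $\tau\geqslant4$. Take the single cluster $J=E$, and note that $((z-z_J)/2\tau)^j$ is admissible.

Let $M\geqslant K$, and put $\Lambda=12k^23^{K+1}$. The intervals $(h/2k,\Lambda h]$, for $h=\tau(2k\Lambda)^i$ and $0\leqslant i<2k$, are disjoint. There are at most $2k-1$ gaps between consecutive points of $E$, so one of these intervals contains no gap length. For this $h$, cut $E$ at the gaps longer than $\Lambda h$. The clusters have diameter at most $h$. Since $\tau\leqslant h\leqslant C\tau$, it suffices to prove the bound with $h$ in place of $\tau$, and we rescale so that $h=1$. Let $D_J$ be the complex disc of radius $3$ about $z_J$, and put
\[
\Delta=\max_{J,\ 0\leqslant j<2k}\Big|\int_J(z-z_J)^jd\nu\Big|.
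\]
Every polynomial $f$ satisfies
\begin{equation}\label{eq:interp}
\Big|\int_Jf\,d\nu\Big|\leqslant3k\Delta\sup_{D_J}|f|.
\end{equation}
To see this, replace $f$ by its Newton interpolant at the at most $2k$ points of $J$. By Cauchy's formula on $\partial D_J$, the divided difference of order $i$ has modulus at most $3\cdot2^{-i-1}\sup_{D_J}|f|$. The coefficients of the $i$th Newton basis polynomial, in powers of $z-z_J$, have absolute sum at most $2^i$. Summing over $i<2k$ gives Eq.~\eqref{eq:interp}.

Let $(J,j)$ attain $\Delta$, and translate so that $z_J=0$. Order the left endpoints of the other clusters so that $\Lambda\leqslant|z_1|\leqslant\dots\leqslant|z_n|$, where $n<2k$. Define
\[
Q(z)=z^j\prod_{i=1}^n(1-z/z_i)^{k2^i}.
\]
The exponents satisfy $j+\sum_{1\leqslant i'<i}k2^{i'}\leqslant k2^i-1$. In particular $\deg Q<K$. On $D_J$ we have
\[
|Q(z)-z^j|\leqslant3^j\big((1+3/\Lambda)^{K-j}-1\big)\leqslant3^{K+1}/\Lambda .
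\]
On the disc about $z_i$, the factor $z$ and the linear factors with $i'<i$ have modulus at most $3|z_i|$. The $i$th linear factor has modulus at most $3/|z_i|$, and the later ones at most $3$. So $|Q|\leqslant3^K/|z_i|\leqslant3^K/\Lambda$ on that disc. Eq.~\eqref{eq:interp} now gives $|\int Q\,d\nu|\geqslant\Delta-6k^23^{K+1}\Delta/\Lambda=\Delta/2$. Since $Q/9^k$ is admissible, $\Delta\leqslant2\cdot9^k\rho(u,v)$.
\end{proof}

\begin{lemma}\label{stable}
If $\rho=\rho(u,v)\leqslant1/C$, then the following hold.
\begin{enumerate}
\item[(i)] Every entry of $u$ is within $C\tau$ of an entry of $v$.
\item[(ii)] $|\bar u-\bar v|\leqslant C\tau\rho$.
\item[(iii)] $|\min u-\min v|\leqslant C\tau\rho^{1/m}$.
\item[(iv)] If $\omega\in(0,1]$, $\max v-\min v\geqslant\omega\tau$ and $\rho\leqslant\omega^m/C$, then $|\min u-\min v|\leqslant C\tau(\rho/\omega^m)^{1/\ell}$.
\end{enumerate}
\end{lemma}
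\begin{proof}
Rescale so that $\tau=1$. By Lemma~\ref{local}, $|\nu(J)|\leqslant C\rho<\pmin$. So every cluster contains entries of both vectors, which gives (i). The number $\nu(J)$ has the form $p(A)-p(B)$. There are finitely many such numbers, so $\nu(J)=0$ when $\rho\leqslant1/C$. Thus $\bar u-\bar v=\sum_J\int_J(z-z_J)\,d\nu$, which gives (ii).

Let $J$ be the leftmost cluster, $I$ its convex hull, and $F(z)=\nu((-\infty,z])$. Then $F(z)=p(\{c:u_c\leqslant z\})-p(\{c:v_c\leqslant z\})$, and both sets grow with $z$. Hence $F$ has at most $m-1$ sign changes. If $q$ is monic of degree less than $m$ with roots in $I$, then Lemma~\ref{local} and $m\leqslant\min\{M,2k-1\}$ give
\begin{equation}\label{eq:parts}
\Big|\int_IqF\,dz\Big|=\Big|\int_J\Big(\int_y^{\max J}q(z)\,dz\Big)d\nu(y)\Big|\leqslant C\rho .
\end{equation}
By scaling and equivalence of norms, a monic polynomial of degree $n<2k$ has $L^1$ norm at least $|I'|^{n+1}/C$ on any interval $I'$. Place the roots of $q$ at the sign changes of $F$ in $I$, so that $qF$ has a constant sign. Since $|I|\leqslant C$, we obtain
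\begin{equation}\label{eq:interval}
|I'|^m\inf_{I'}|F|\leqslant C\rho\qquad\text{for every interval }I'\subseteq I.
\end{equation}
Let $I_0\subseteq I$ be the open interval between $\min u$ and $\min v$. On it $|F|\geqslant\pmin$, which gives (iii).

For (iv), apply (iii) also to $-u$ and $-v$. It follows that the smaller of the two maxima exceeds the larger of the two minima by at least $\omega/2$. Between them, two consecutive points $z'<z''$ of $E$ are at least $\omega/4k$ apart. Take the leftmost such pair. Gaps between clusters have length at least $1$, so $z'\in J$. On $(z',z'')$ we have $|F|\leqslant C\rho/\omega^m$. This follows from Eq.~\eqref{eq:interval} if $z''\in J$, and from $F=\nu(J)$ otherwise. As before, this forces $F=0$ there.

The sets $A=\{c:u_c\leqslant z'\}$ and $B=\{c:v_c\leqslant z'\}$ therefore satisfy $p(A)=p(B)<1$. So $F$ has $n'\leqslant\ell-1$ sign changes on $(-\infty,z')$. The other roots of $q$ can be placed in $[z'',\infty)$, at distance at least $\omega/4k$ from $I_0$. Eq.~\eqref{eq:parts} then gives $\omega^m|I_0|^{n'+1}\leqslant C\rho$, which implies (iv).
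\end{proof}

Define $\rho_t=\max_{\theta\in\B_t}\rho(u_t(\theta),v_t)$ and $N=\binom{d+\kappa}{\kappa}$.

\begin{lemma}\label{count}
For every $\epsilon\in(0,1]$, at most $C\beta N\log(2dMT)/\epsilon^2$ synchronization rounds have $\rho_t\geqslant\epsilon$.
\end{lemma}
\begin{proof}
We may assume $\epsilon\geqslant T^{-1/2}$. Let $\theta_t\in\B_t$ and $Q_t$ attain $\rho_t$, and put
\[
f_t(\theta)=\sum_cp_c\big[Q_t(u_t(\theta)_c)-Q_t(v_{t,c})\big],\qquad\text{so that }|f_t(\theta_t)|=\rho_t .
\]
We claim that $\min\{1,|f_t(\theta)|\}\leqslant C\rho(u_t(\theta),v_t)$ for all $\theta\in\N$. This is trivial unless the distance is small enough for Lemma~\ref{stable}(i) to apply. In that case, the bounds on the Taylor coefficients at the entries of $v_t$ show that $Q_t/C$ is admissible for $(u_t(\theta),v_t)$, which proves the claim. Lemmas~\ref{conf} and~\ref{hell} now give, for a constant $C_1$,
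\[
\sum_{t'\in\Sy_t}\min\{1,f_{t'}(\theta_t)^2\}\leqslant C_1\beta .
\]
The function $f_t$ is a polynomial of degree at most $\kappa$ in $\theta$. Let $g_t\in\bR^N$ be its coefficient vector, and let $h_t\in\bR^N$ list the monomials of $\theta_t$, so that $f_{t'}(\theta_t)=g_{t'}^\top h_t$. We have $\|h_t\|_2^2\leqslant N$. The Taylor bounds and $1/\tau\leqslant\sqrt M$ give $\|g_t\|_2\leqslant(CdM)^K$.

Assign the synchronization rounds with $\rho_t\geqslant\epsilon$, in order, to $\lfloor C_1\beta/\epsilon^2\rfloor+1$ buckets. Put $t$ in a bucket whose current members satisfy $\sum_{t'}\min\{1,f_{t'}(\theta_t)^2\}<\epsilon^2$. Such a bucket exists, and no term of its sum is truncated. Let $V=(\epsilon^2/N)\mathrm{Id}+\sum_{t'}g_{t'}g_{t'}^\top$, summed over that bucket. Then $h_t^\top Vh_t\leqslant2\epsilon^2$ and $|g_t^\top h_t|\geqslant\epsilon$, so $g_t^\top V^{-1}g_t\geqslant1/2$. Adding $t$ therefore multiplies $\det V$ by at least $3/2$. The total growth of $\det V$ is at most $(1+T^2N(CdM)^{2K})^N$. Hence a bucket holds at most $CN\log(2dMT)$ rounds.
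\end{proof}

The next lemma explains why the rate depends on $\ell$. An optimistic action has a large average slack. If it is close to being unsafe, its slacks must therefore be spread out.

\begin{lemma}\label{width}
Let $\omega=\min\{1,a/4\tau\}$. If $\rho_t\leqslant\omega^m/C$, then $w_t\leqslant4\xi+C\tau(\rho_t/\omega^m)^{1/\ell}$.
\end{lemma}
\begin{proof}
By Lemma~\ref{stable}(ii), the difference of averages in Eq.~\eqref{eq:width} is at most $C\tau\rho_t$. By (ii) and (iii), for every $\theta\in\B_t$ the average and the minimum of $u_t(\theta)$ are within $a/8$ of those of $v_t$. The pair $(x_{b_t},\tho)$ is feasible in line~\ref{line:opt}, so $\bar u_t(\tilde\theta_t)\geqslant a-2\xi$ and $\bar v_t\geqslant3a/4$.

If $\min v_t\geqslant a/2$, then $\min u_t(\theta)>0$ on $\B_t$ and we are done. Otherwise $\max v_t-\min v_t\geqslant a/4\geqslant\omega\tau$. Apply (iv) to $u_t(\theta)$ and to $u_t(\tilde\theta_t)$, and use $\min u_t(\tilde\theta_t)\geqslant-2\xi$.
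\end{proof}

\begin{theorem}\label{upper}
Let $M\geqslant m$, $n\in[1,T]$ and $\varepsilon=\tau n^{-1/(2\ell)}$. Put $\Gamma=C\omega^{-2m}\beta N\log(2dMT)$, which is $\tO(1)$. With probability at least $1-\delta$, CoSC-UCB plays only safe actions, has at most $2\Gamma n$ synchronization rounds, and satisfies
\[
\R_T\leqslant C\Gamma M\big(\tau Tn^{-1/(2\ell)}+1\big)=\tO\big(\sqrt M\,Tn^{-1/(2\ell)}+M\big).
\]
\end{theorem}
\begin{proof}
Safety is Lemma~\ref{safe}. Let $\lambda\geqslant\varepsilon$, and note that $\varepsilon\geqslant8\xi$. A round with $w_t>\lambda$ is a synchronization round. By Lemma~\ref{width} it has $\rho_t\geqslant\omega^m\min\{1,(\lambda/\tau)^\ell\}/C$. Lemma~\ref{count} gives
\begin{equation}\label{eq:tail}
\#\{t:w_t>\lambda\}\leqslant\Gamma\big(1+(\tau/\lambda)^{2\ell}\big).
\end{equation}
Taking $\lambda=\varepsilon$ bounds the number of synchronization rounds. Integrating over $\lambda$ from $\varepsilon$ to $\max\{\varepsilon,5\}$ gives $\sum_tw_t\leqslant T\varepsilon+5\Gamma+\Gamma n\varepsilon$. Finally, $\R_T\leqslant(4M/a)\sum_tw_t$ by Lemma~\ref{safe}.
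\end{proof}

\begin{remark}
Running the algorithm with $\min\{\delta,1/(MT)\}$ in place of $\delta$ gives the same bound in expectation. The choice $n=T$ proves the upper bound in Theorem~\ref{main}(b). For (c), take $n=\min\{T,N_b/(2\Gamma M)\}$, and play the baseline if $n<1$ or if the budget runs out. Playing the baseline throughout proves the upper bound in (a). For fixed $p$, the factor $\Gamma$ is polynomial in $d$.
\end{remark}

\begin{cor}\label{cor:margin}
Let $M\geqslant m$, and suppose that $x_t^\star$ is at least as good as the baseline in every context, for all $t$. If $-2\xi$ is replaced by $a-2\xi$ in line~\ref{line:opt} and $\varepsilon=\tau/\sqrt T$, then with probability at least $1-\delta$ all actions are safe and $\R_T=\tO(\sqrt{MT}+M)$.
\end{cor}
\begin{proof}
The pair $(x_t^\star,\tho)$ remains feasible. In the proof of Lemma~\ref{width} we now have $\min u_t(\theta)\geqslant a-2\xi-a/4>0$ on $\B_t$. So that lemma, and hence Theorem~\ref{upper}, hold with $1$ in place of $\ell$.
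\end{proof}

\begin{cor}\label{cor:vary}
Suppose that the announced probabilities change arbitrarily with $t$, but are all at least a fixed $\pi>0$. Let $M\geqslant2k-1$ and $\varepsilon=\max\{\tau T^{-1/(4k-6)},T^{-1/2}\}$. With probability at least $1-\delta$, CoSC-UCB plays only safe actions and has regret $\tO(\sqrt M\,T^{1-1/(4k-6)}+M\sqrt T)$.
\end{cor}
\begin{proof}
Use each round's probabilities in $P_u$, $\bar u$ and $\nu$, and take $m=2k-1$, $\ell=2k-3$. The constants depend on $p$ only through $k$ and $\pi$, except at the two steps of Lemma~\ref{stable} where a small difference $p(A)-p(B)$ was shown to vanish.

In (ii), the terms $z_J\nu(J)$ now remain, and the bound becomes $C(1+\tau)\rho$. In (iv), replace $F$ by zero on $(z',z'')$. This adds no sign changes and alters Eq.~\eqref{eq:parts} by at most $C\rho/\omega^m$. At most $2k-2$ points of $E$ lie in $(-\infty,z']$, so $n'\leqslant2k-4$. Thus (iv) holds with $\omega^{2m}$ in place of $\omega^m$. With the same replacement in Lemma~\ref{width} and in $\Gamma$, the width bound gains a term $C\rho_t$, and Eq.~\eqref{eq:tail} gains $\Gamma/\lambda^2$. Integrate as before.
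\end{proof}

\section{Lower Bounds}\label{sec:lower}
From now on we assume the conditions of Theorem~\ref{main}. We first show that every alternating chain yields two reward patterns with matching moments and different minima.

\begin{lemma}\label{match}
Suppose that $(A,B)$ has an alternating chain of length $n$. After possibly exchanging $A$ and $B$, there are $u\in[0,1]^A$ and $v\in[0,1]^B$ with $\min u=0<\min v$ and
\[
\sum_{c\in A}p_cu_c^j=\sum_{c\in B}p_cv_c^j\qquad\text{for }0\leqslant j<n.
\]
\end{lemma}
\begin{proof}
Let $h_i=p(A_i)-p(B_i)$. We may assume $h_1>0$, and then we may take $B_1=\emptyset$. For $y\in\bR^n$ with $\|y\|_1=1$, let $z_0=0$ and $z_i=|y_1|+\dots+|y_i|$. Let $F_y$ equal $\mathrm{sign}(y_i)|h_i|$ on $[z_{i-1},z_i)$. The map $y\mapsto(\int_0^1z^jF_y\,dz)_{0\leqslant j\leqslant n-2}$ is continuous and odd. By Proposition~\ref{BU} it vanishes at some $y$.

This $F_y$ has at least $n-1$ sign changes. Otherwise a polynomial of degree at most $n-2$ would have the same signs, and so a positive integral against $F_y$. Hence all $y_i$ are nonzero and alternate in sign. Replacing $y$ by $-y$ if needed, $F_y=h_i$ on $[z_{i-1},z_i)$.

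Put $A_0=B_0=\emptyset$, $A_{n+1}=A$ and $B_{n+1}=B$. Set $u_c=z_{i-1}$ for $c\in A_i\setminus A_{i-1}$, and $v_c=z_{i-1}$ for $c\in B_i\setminus B_{i-1}$. The difference of the two distribution functions is $F_y$, so integration by parts gives the moment identities. Finally, $\min u=0$ and $\min v\geqslant z_1>0$.
\end{proof}

\noindent{\bf Construction of the Hard Instances:} Let $\theta^0$ and $\theta^1$ be the first two coordinate vectors. Any two tables of mean rewards in $[0,1/2]$ are realized by one feature map, whose first two coordinates are the two tables. In every round the action set is $\{x^\gamma:\gamma\in[0,1]\}$ for a single action $x$, and the rewards are Bernoulli. Put $a_0=\alpha/4$. We take $\alpha_0(p)$ so small that $a_0\leqslant\pmin/16$ and all mean rewards below lie in $[1/8,1/2]$. We write $\bP^h$ and $\bE^h$ for the law of the run under $\theta^h$ and its expectation.

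\begin{lemma}\label{two}
Suppose that under $\theta^0$ the action $x$ is safe and its average reward exceeds that of the baseline by $g>0$. Suppose that under $\theta^1$ the action $x^\gamma$ is unsafe for $\gamma>1-\zeta$. Let $\E$ be the event that all plays have $\gamma\leqslant1-\zeta$. Every $\delta$-safe algorithm has $\bE^0\R_T\geqslant\frac78g\zeta M$. If $|\bP^0(\E)-\bP^1(\E)|\leqslant\frac12$, it has $\bE^0\R_T\geqslant\frac38g\zeta MT$.
\end{lemma}
\begin{proof}
In the first round with an unsafe play, Constraint~\ref{con} fails with conditional probability at least $\pmin$. Hence $\bP^1(\E)\geqslant1-\delta/\pmin\geqslant7/8$. Under $\theta^0$ we have $\R_T=g\sum_{t,i}(1-\gamma_{t,i})$, which gives the second claim. The first follows because the plays of round $1$ have the same law under both parameters.
\end{proof}

\begin{lemma}\label{kl}
Let $U^0,U^1$ be random variables in $[-1,1]$ with equal moments of all orders below $\ell$, and let $U^1$ have an atom of mass at least $\pmin$. Let $P^h$ be the law of $M$ Bernoulli variables that, given $U^h$, are independent with means $\pi_i+\epsilon_iU^h\in[1/8,1/2]$. If $S=\sum_i\epsilon_i^2\leqslant1$, then $\KL(P^0\|P^1)\leqslant CS^\ell$.
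\end{lemma}
\begin{proof}
Let $z_0$ be the atom, and let $G_z$ be the product law at $U^h=z$. The variances $\sigma_i^2$ under $G_{z_0}$ exceed $1/10$, and
\[
\sum_y\frac{G_z(y)G_{z'}(y)}{G_{z_0}(y)}=\prod_i\Big(1+\frac{\epsilon_i^2}{\sigma_i^2}(z-z_0)(z'-z_0)\Big)=\sum_j\lambda_j(z-z_0)^j(z'-z_0)^j,
\]
where $0\leqslant\lambda_j\leqslant(10S)^j/j!$. Using $\KL\leqslant\chi^2$ and $P^1\geqslant\pmin G_{z_0}$, we get
\[
\KL(P^0\|P^1)\leqslant\frac1{\pmin}\sum_j\lambda_j\big(\bE(U^0-z_0)^j-\bE(U^1-z_0)^j\big)^2\leqslant\frac4{\pmin}\sum_{j\geqslant\ell}\frac{(40S)^j}{j!}\leqslant CS^\ell.\qedhere
\]
\end{proof}

\begin{theorem}\label{lower}
Even with unlimited communication, (a) $\R_T^\star\geqslant MT/C$ if $M<m$, and (b) $\R_T^\star\geqslant(\sqrt M\,T^{1-1/(2\ell)}+M)/C$ for every $M$.
\end{theorem}
\begin{proof}
The baseline reward is $1/4$, so the constraint requires a mean reward of at least $1/4-a_0$. Let $R_c^h$ denote the mean reward of $x$ in context $c$ under $\theta^h$.

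(a) Take $u,v$ from Lemma~\ref{match} with $A=B=[k]$ and $n=m$. Set
\[
R_c^1=\tfrac14+a_0(3u_c/\min v-2),\qquad R_c^0=\tfrac14+a_0(3v_c/\min v-2).
\]
Lemma~\ref{two} applies with $g\geqslant a_0$ and $\zeta=1/2$. For any plays, the probability of a given reward vector is $\sum_cp_cf(R_c^h)$, where $f$ is a polynomial of degree at most $M<m$ that does not depend on $h$. So this probability is the same for $h=0$ and $h=1$, and $\bP^0(\E)=\bP^1(\E)$.

(b) Take $A,B,u,v$ from Lemma~\ref{match} with $p(A)=p(B)<1$ and $n=\ell$. Call a context {\em low} if it lies in $A$ under $\theta^1$, or in $B$ under $\theta^0$, and {\em high} otherwise. On low contexts put $U_c^1=\pmin(u_c-\min v)$ and $U_c^0=\pmin(v_c-\min v)$. On high contexts put $U_c^0=0$, and let $U_c^1$ be the constant that makes $\bar U^1=\bar U^0$. This constant is zero if $\ell\geqslant2$. All entries lie in $[-1,1]$, we have $U^0\geqslant0$, and some low context has $U_c^1=-\pmin\min v$. For $0<\epsilon\leqslant a_0$ set
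\begin{equation}\label{eq:inst}
R_c^h=\epsilon U_c^h+\begin{cases}1/4-a_0,&c\text{ low},\\3/8,&c\text{ high}.\end{cases}
\end{equation}
Lemma~\ref{two} applies with $g\geqslant\pmin/16$ and $\zeta\geqslant\epsilon/C$. The choice $\epsilon=a_0$ gives the bound $M/C$.

Now reveal after each round whether the context was low. This has the same probability under both parameters. Given the answer, the laws of $U^0_{c_t}$ and $U^1_{c_t}$ satisfy the conditions of Lemma~\ref{kl}, with $\epsilon_i=\gamma_{t,i}\epsilon$. If $M\epsilon^2\leqslant1$, the chain rule gives $\KL(\bP^0\|\bP^1)\leqslant CT(M\epsilon^2)^\ell$. Take $\epsilon=M^{-1/2}T^{-1/(2\ell)}/C$, so that this is at most $1/2$. Pinsker's inequality and Lemma~\ref{two} finish the proof.
\end{proof}

In the instance of Eq.~\eqref{eq:inst}, a single agent's reward has the same law under both parameters. All information lies in the correlations, and these are costly to communicate.

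\begin{theorem}\label{comm}
Every $\delta$-safe algorithm that uploads at most $N_b\geqslant1$ bits has worst-case expected regret at least $T(N_b\log(2MT))^{-1/(2\ell)}/C_M$, where $C_M$ depends only on $p,\alpha,M$.
\end{theorem}
\begin{proof}
Use Eq.~\eqref{eq:inst}. Let $X_t\in\{-1,1\}^M$ encode the rewards that the agents would receive from $x$, and let $P^h$ be its law. Agent $i$ can simulate a play of $x^\gamma$ by using $X_{t,i}$ with probability $\gamma$, and a fresh Bernoulli$(1/4)$ variable otherwise. So the algorithm is defined for i.i.d.\ inputs $X_t$ with any law $P$. Write $e(P)$ for the resulting probability of $\E$.

Let $\chi_S(y)=\prod_{i\in S}y_i$. The equal averages and the matching moments give
\[
P^1-P^0=2^{-M}\sum_{|S|\geqslant2}f_S\chi_S,\qquad f_S=\sum_cp_c\big[(2R_c^1-1)^{|S|}-(2R_c^0-1)^{|S|}\big],\qquad|f_S|\leqslant C_M\epsilon^\ell .
\]
Pass from $P^0$ to $P^1$ by adding one term at a time. Since $P^0\geqslant8^{-M}$, all intermediate laws are at least $8^{-M}/2$ if $\epsilon\leqslant1/C_M$. Let $\lambda=4^{-M}/2$. Two consecutive laws can then be written as $(1-\lambda)G+\lambda2^{-M}(1+\varrho\chi_S)$ for one probability law $G$, with $\varrho=0$ and with $\varrho=f_S/\lambda$.

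Give Alice and Bob $T$ independent pairs of uniform signs with correlation $\varrho$. Alice runs one agent $i\in S$, and Bob runs the others. In each round, with probability $1-\lambda$, they draw $X_t\sim G$ using public randomness. Otherwise Alice takes her sign as $X_{t,i}$, and Bob draws the other coordinates uniformly subject to $\chi_{S\setminus\{i\}}(X_t)$ being his sign. This produces the required law.

To simulate the messages, each party announces the round and sender of the next upload by its own agents, computed as if the other party's agents stayed silent. The earlier announcement is correct, and that upload is transmitted. At the end each party reports whether its plays are consistent with $\E$. This takes $O(N_b\log(2MT))$ bits. Applying Proposition~\ref{HLPS} to each step gives
\[
|e(P^1)-e(P^0)|\leqslant C_M\epsilon^\ell\sqrt{N_b\log(2MT)} .
\]
Take $\epsilon=(N_b\log(2MT))^{-1/(2\ell)}/C_M$ and apply Lemma~\ref{two}.
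\end{proof}

\begin{remark}
Theorem~\ref{lower}(b) also holds for standard Gaussian noise, since Lemma~\ref{kl} then holds with $\lambda_j=S^j/j!$. Theorems~\ref{lower}(a) and~\ref{comm} use Bernoulli rewards.
\end{remark}
\begin{remark}
Suppose there is a fixed number of tasks, and task $j$ has $M_j$ agents and its own arbitrary features and actions. One can run a copy of CoSC-UCB for each task. Conversely, Theorem~\ref{lower} applies to any one task if the others are offered only a baseline with constant reward. So the minimax regret is $\tT(\sum_j(\sqrt{M_j}\,T^{1-1/(2\ell)}+M_j))$ if every $M_j\geqslant m$, and it is linear in $T$ otherwise.
\end{remark}

\section{Unknown Baseline Reward}\label{sec:unknown}
We now let the baseline reward be unknown and depend on the context. Only its lower bound $r_l$ is given. The value $r_{b_t}$ was used only to form $Y_{t,i}$ in line~\ref{line:play}. The modified algorithm, CoSC-UCB-UB, changes that line in synchronization rounds. Each agent tosses its own fair coin. On heads it plays $(x_t')^{\gamma_t}$ and sets $Y_{t,i}=2y_{t,i}/\gamma_t$. On tails it plays $x_{b_t}$ and sets $Y_{t,i}=2(\alpha-1/\gamma_t)y_{t,i}$. Information now costs regret, and the next theorem shows that this cost is unavoidable.

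\begin{theorem}\label{unknown}
If the baseline reward is unknown and $M\geqslant m$, then $\R_T^\star=\tT(M^{\frac{\ell+1}{2\ell+1}}T^{\frac{2\ell}{2\ell+1}}+M)$, and CoSC-UCB-UB attains this rate.
\end{theorem}
\begin{proof}
{\bf Upper bound:} Let $r$ and $r'$ be the mean rewards of $x_{b_t}$ and $x_t'$ in context $c_t$. The new $Y_{t,i}$ has conditional mean
\[
\big((1-\gamma_t)r+\gamma_tr'\big)/\gamma_t+(\alpha-1/\gamma_t)r=r'-(1-\alpha)r .
\]
The variables are conditionally independent, and $|Y_{t,i}|\leqslant2|y_{t,i}|/\gamma_t$. So Eq.~\eqref{eq:Y} holds, and with it Lemmas~\ref{conf}--\ref{width} and Eq.~\eqref{eq:tail}. All plays are safe. With $\varepsilon=\tau n^{-1/(2\ell)}$ there are at most $2\Gamma n$ synchronization rounds, each costing at most $2M$. Every other round costs at most $4M\varepsilon/a$. Thus $\R_T=\tO(Mn+\sqrt M\,Tn^{-1/(2\ell)})$. Take $n=\max\{1,(T/\sqrt M)^{2\ell/(2\ell+1)}\}$.

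{\bf Lower bound:} Move the perturbation in Eq.~\eqref{eq:inst} to the baseline. That is, $x$ has mean reward $1/4-a_0$ on low contexts and $3/8$ on high ones, and the baseline has mean reward $1/4-\epsilon U_c^h$. Under $\theta^0$ the action $x$ is safe and $g\geqslant\pmin/16$. Under $\theta^1$ some low context has baseline reward $1/4+\epsilon'$, with $\epsilon'=\epsilon\pmin\min v$. There, safety requires $\gamma\leqslant(a_0+\alpha\epsilon')/(a_0+\epsilon')$. So Lemma~\ref{two} applies with $\zeta\geqslant\epsilon/C$, and $\epsilon=a_0$ gives the bound $M/C$. This suffices if $M>T^2$.

Let $M\leqslant T^2$ and $\epsilon=a_0(M^\ell T)^{-1/(2\ell+1)}$, so that $M\epsilon^2\leqslant1$. Apply Lemma~\ref{kl} as before, now with $\epsilon_i=-(1-\gamma_{t,i})\epsilon$. This gives
\[
\KL(\bP^0\|\bP^1)\leqslant C\epsilon^{2\ell}M^{\ell-1}\,\bE^0\sum_{t,i}(1-\gamma_{t,i})\leqslant C\epsilon^{2\ell}M^{\ell-1}\,\bE^0\R_T .
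\]
If the divergence is at most $1/2$, Lemma~\ref{two} gives $\bE^0\R_T\geqslant\epsilon MT/C$. Otherwise $\bE^0\R_T\geqslant\epsilon^{-2\ell}M^{1-\ell}/C$. Both bounds have the claimed order.
\end{proof}

\section{Conclusion}
We determined the smallest team that can learn a linear CB safely under a shared hidden context, for every finite context distribution. Above this threshold we found the minimax regret in $M$ and $T$ up to logarithms, with known and with unknown baseline reward. For a fixed team we found the trade-off between regret and communication. The results are information-theoretic, and we report no experiments. CoSC-UCB searches a net of size exponential in $d$, our constants grow quickly with $k$, and we do not claim that the dependence on $d$ is optimal. An efficient algorithm and the optimal dependence on $d$ remain open.

\appendices
\section{Toy Example}\label{app:toy}
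Let $p=(\frac12,\frac12)$, so that $m=2$, and let $\alpha=\frac13$. Rewards are Bernoulli, and $\ths$ is $\theta^0=(1,0)$ or $\theta^1=(0,1)$. The actions are the baseline $x_b$, two actions $x$ and $x'$, and their blends with the baseline. The features are
\[
\begin{array}{c|ccc}
&x_b&x&x'\\\hline
c=1&(0.3,0.3)&(0.4,0.1)&(0.1,0.4)\\
c=2&(0.3,0.3)&(0.4,0.7)&(0.7,0.4)
\end{array}
\]
The constraint requires a mean reward of at least $0.2$. Under $\theta^0$, the action $x$ is optimal and beats the baseline in both contexts, while $(x')^\gamma$ is unsafe for $\gamma>\frac12$. Under $\theta^1$ the roles are exchanged.

Both actions have averaged feature $(0.4,0.4)$, so no rule based on averaged features separates them. A single agent sees the same reward law under both parameters. It must keep $\gamma\leqslant\frac12$ with probability at least $1-4\delta$, and then loses at least $0.05$ per round. Two agents that play $x^{1/2}$ are both rewarded with probability $0.1225$ under $\theta^0$ and $0.145$ under $\theta^1$. By comparing rewards, they learn $\ths$ safely.

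\section{Preliminaries}
\begin{prop}[Borsuk--Ulam theorem]\label{BU}
Every continuous odd map from $\{y\in\bR^n:\|y\|_1=1\}$ to $\bR^{n-1}$ has a zero.
\end{prop}
\begin{prop}[Hadar, Liu, Polyanskiy and Shayevitz, Eq.~(10) of the arXiv version of \cite{HLPS}]\label{HLPS}
Let Alice and Bob hold the two coordinates of finitely many i.i.d.\ pairs of uniform signs with correlation $\varrho$. Let $\Pi_\varrho$ be the law of the transcript of an interactive protocol that exchanges at most $b$ bits, with public and private randomness allowed. Then $\KL(\Pi_\varrho\|\Pi_0)\leqslant\varrho^2b\log2$. In particular, by Pinsker's inequality, the total variation distance between $\Pi_\varrho$ and $\Pi_0$ is at most $|\varrho|\sqrt b$.
\end{prop}

\end{document}
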